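# THE NUMBER OF OPTIMUM INTEGER BIT LOADINGS IN OFDM SYSTEMS WITH MULTIPATH CHANNELS

Claude

*Autonomous unpublished manuscript*

**Abstract–** The minimum-power integer bit loading of an OFDM system is not unique when several subcarriers tie for the last bits. This paper asks how many of the $N$ subcarriers can tie exactly on a frequency-selective channel with $n+1$ taps. Under the gap approximation with a common noise level and error rate, at most $4n$ tie if $N$ is odd or a power of two, and at most $6n$ for any $N$. For strictly convex power tables with rational entries, at most $8n$ tie. Thus the number of optimum loadings is bounded by a function of the channel order alone. The bounds $4n$ and $8n$ are attained for suitable $n$ and $N$, and $6n$ cannot be lowered below $5n$. The proof gives a sharp extension of Niven's theorem: a nonconstant trigonometric polynomial of degree $n$ is rational at no more than $8n$ rational multiples of $\pi$ per period. As an application, under the same gap approximation, with $N\ge 12n$ and fixed bit limits between $2$ and $b_{\max}$, exact signaling of an arbitrary optimum loading of such a channel takes $(2n+1)\log_2(N/n)+O(n\log b_{\max})$ bits, and no fewer.

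**Keywords–** Optimum bit loading, OFDM, multipath channel, roots of unity, Niven's theorem, limited feedback

## 1. INTRODUCTION

An orthogonal frequency division multiplexing (OFDM) system divides a dispersive channel into $N$ subcarriers with unequal gains. Bit loading distributes $B$ bits among them with the least total power.

The computation of one optimum loading is well understood. In [2], such problems are solved by taking the cheapest increments first. In [3], this is accelerated by selection, and in [4], a linear-time method is given for multitone systems. A survey is provided in [5].

In [1], Hatam and Masnadi-Shirazi give an analytical solution and also count the solutions. There are $\binom ml$ of them when $m$ subcarriers tie for the last $l$ bits. The subcarrier gains are free parameters in [1], so $m$ may be as large as $N$.

In an OFDM system, however, the gains are samples of the spectrum of one short impulse response. In this paper we ask how many optimum loadings such a channel can have. We are not aware of an earlier treatment of this question. If the channel has $n+1$ taps and is not flat, one gain value occurs on at most $2n$ subcarriers. But subcarriers carrying different numbers of bits can also tie, so this observation gives only $m\le 2nb_{\max}$, where $b_{\max}$ is the bit limit.

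We show that the factor $b_{\max}$ can be replaced by a small constant, because the subcarrier frequencies are roots of unity. For the gap approximation with a common noise level and error rate, $m\le4n$ if $N$ is odd or a power of two, and $m\le 6n$ always. For strictly convex rational power tables, $m\le 8n$. The constants 4 and 8 are the best possible. The bound also lets us count, to leading order in the exponent, the loadings that are optimum for some channel. This count is the cost of reporting a loading to the transmitter without error.

In section 2, the problem is formulated. In section 3, two theorems on values at roots of unity are stated, together with the lemmas behind them. In section 4, they are applied to bit loading, and in subsection 4-c the results are compared with earlier work. Section 5 gives numerical examples. All proofs are collected in Appendix A.

## 2. OPTIMUM BIT LOADING ON A MULTIPATH CHANNEL

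Let $H(z)=\sum_{t=0}^{n}h_tz^{-t}$ be a channel of order at most $n\ge 1$ with complex taps. Subcarrier $i$ is located at $\omega_i=e^{2\pi \mathrm j i/N}$, where $\mathrm j=\sqrt{-1}$. Its power gain is $G(\omega_i)=|H(\omega_i)|^2$, where

$$G(z)=\sum_{s,t=0}^{n}h_t\overline{h_s}\,z^{s-t}. \tag{1}$$

We call the channel *frequency-selective* if $G$ is not constant, i.e. if at least two taps are nonzero. For given bit limits $u_i\le b_{\max}$, the problem is

$$\text{Minimize }\sum_{i=1}^N\frac{\gamma_i(b_i)}{G(\omega_i)}\qquad\text{Subject to: }\sum_{i=1}^Nb_i=B,\quad b_i\in\{0,1,\dots,u_i\}. \tag{2}$$

A subcarrier with zero gain carries no bits and uses no power, and $B$ is assumed to be feasible. We assume that $\gamma_i(0)=0$ and that the increments $\delta_i(k)=\gamma_i(k)-\gamma_i(k-1)$, $1\le k\le u_i$, are positive and strictly increasing. Two models are considered.

*Exponential law.* This is the gap approximation used in [1], with the same gap $\Gamma$ and noise variance $\sigma^2$ on all subcarriers:

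$$\gamma_i(b)=\Gamma\sigma^2(2^b-1). \tag{3}$$

*Rational table.* All $\delta_i(k)$ are rational multiples of one positive constant. This includes (3). It also includes noise levels, gaps and constellation thresholds that differ between subcarriers and are stored with finite precision.

A common factor does not affect (2). We therefore take $\delta_i(k)=2^{k-1}$ in the first model and $\delta_i(k)\in\mathbb Q$ in the second.

**Some definitions:**

Define the *marginal powers* as the numbers $\delta_i(k)/G(\omega_i)$, for $G(\omega_i)>0$ and $1\le k\le u_i$.

For $B\ge1$, define $\mu^*$ as the $B^{th}$ smallest marginal power. A subcarrier is *tied* if one of its marginal powers equals $\mu^*$.

Define $m$ as the number of tied subcarriers, and $l$ as $B$ minus the number of marginal powers below $\mu^*$.

Set $\delta_i(0)=0$ and $\delta_i(u_i+1)=\infty$.

The following lemma is known; see [2] and [1, Lemma 2].

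**Lemma 1:** For $B\ge1$, problem (2) has exactly $\binom ml$ solutions. A loading $\mathbf b$ is optimum for its own total number of bits if and only if some $\mu>0$ satisfies

$$\delta_i(b_i)\le\mu G(\omega_i)\le\delta_i(b_i+1),\qquad i=1,\dots,N. \tag{4}$$

At a tied subcarrier, $\mu^*G(\omega_i)$ is a power of two in the first model and a rational number in the second. We therefore need to count the roots of unity at which a given function takes such values.

## 3. ARITHMETIC TOOLS

### a) Rational values at roots of unity

Let $\mathbf W$ be the set of all roots of unity and $\mathbf W_N$ the set of $N^{th}$ roots of unity. A *Laurent polynomial of degree at most $n$* is a sum $R(z)=\sum_{t=-n}^nr_tz^t$. On the unit circle it is a trigonometric polynomial. The degree of a *rational function* is the larger of the degrees of its numerator and denominator in lowest terms.

**Theorem 1:** Let $R$ be a nonconstant Laurent polynomial of degree at most $n$ with complex coefficients.

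a) $R(\omega)$ is rational for at most $8n$ points $\omega\in\mathbf W$.

b) If the prime $p$ does not divide $N$, then $R(\omega)$ is rational for at most $2pn$ points $\omega\in\mathbf W_N$.

c) A complex rational function of degree $d\ge1$ takes a value in $\mathbb Q\cup\{\infty\}$ at no more than $6d$ points of $\mathbf W$.

**Remark 1:** Niven's theorem [6] says that $\cos\theta$ is rational at exactly eight rational multiples of $\pi$ per period. Hence $z^n+z^{-n}$ attains part a) for every $n$. Part c) is attained by $\sqrt{-3}\,(z^d-1)/(z^d+1)$, which takes the values $0,\pm1,\pm3,\infty$ on $\mathbf W_{6d}$.

**Theorem 2:** Let $R$ be as in Theorem 1, and let $2^{\mathbb Z}=\{2^k:k\in\mathbb Z\}$.

a) $R(\omega)\in2^{\mathbb Z}$ for at most $6n$ points $\omega\in\mathbf W$.

b) If $N$ is a power of two, then $R(\omega)\in2^{\mathbb Z}$ for at most $4n$ points $\omega\in\mathbf W_N$.

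### b) Conjugation

The standard facts in this subsection and the next can be found in [7, Chapter 2].

Let $\zeta_N=e^{2\pi\mathrm j/N}$. Let $\Omega$ be the field generated by $\mathbf W$, and $\Omega_0$ the field generated by the roots of unity of odd order. Each $\omega\in\mathbf W$ is uniquely a product $\eta\xi$, where $\eta$ has odd order and $\xi$ has order $2^{e(\omega)}$.

For each $a$ coprime to $N$, the map $\zeta_N\mapsto\zeta_N^a$ defines an automorphism of $\mathbb Q(\zeta_N)$. Consequently, for each odd $a$ there is an automorphism $\tau_a$ of $\Omega$ with

$$\tau_a(\eta\xi)=\eta\xi^a. \tag{5}$$

It fixes $\Omega_0$. We write $R^\tau$ for the function obtained by applying $\tau$ to the coefficients of $R$. The next lemma adapts the minimal-field argument of Beukers and Smyth [8].

**Lemma 2:** Let $R$ be a rational function of degree $d$ over $\Omega$, with $R(-z)\not\equiv R(z)$. Suppose that no rotation $R(\alpha z)$, $\alpha\in\mathbf W$, has its coefficients in $\Omega_0$. Then $R$ takes a value in $\mathbb Q\cup\{\infty\}$ at no more than $6d$ points of $\mathbf W$. If $R$ is a Laurent polynomial of degree at most $n$, there are at most $6n$ such points.

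### c) Reduction modulo a prime

For a prime $p$, fix an extension $v$ of the $p$-adic valuation to $\Omega$, with $v(p)=1$. Let $\mathcal O=\{x:v(x)\ge0\}$. A tilde denotes reduction from $\mathcal O$ to its residue field, which has characteristic $p$.

Roots of unity of order prime to $p$ have distinct reductions, and those of $p$-power order reduce to 1. For $p=2$, the valuation takes only integer values on $\Omega_0\setminus\{0\}$.

**Lemma 3:** Let $p=2$. Let $f$ be a nonzero Laurent polynomial over the residue field with at most $D$ nonzero roots, counted with multiplicity. Let $\mathbf Z(f)$ be the set of $\omega\in\mathbf W$ that are zeros of some Laurent polynomial $F$ with coefficients in $\mathcal O\cap\Omega_0$ and $\tilde F=f$. Then $|\mathbf Z(f)|\le2D$.

The polynomial $F$ may depend on $\omega$. This allows all bit levels to be counted together.

## 4. COUNTING THE SOLUTIONS

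### a) The solutions for one channel

Define $M$ by Table 1.

Table 1. The bound $M$ on the number of tied subcarriers

| $N$ | Exponential law | Rational table |
|---|---|---|
| odd | $4n$ | $4n$ |
| a power of two | $4n$ | $6n$ |
| any other | $6n$ | $8n$ |

**Theorem 3:** For every frequency-selective channel of order at most $n$, all bit limits and every feasible $B\ge 1$, we have $m\le M$. Hence (2) has at most $\binom{M}{M/2}$ solutions.

Conversely, suppose that all $u_i\ge5$. Each row of Table 2 gives a channel $h_0+h_nz^{-n}$ which, for a suitable $B$, has the stated $m$ and exactly $\binom m{\lfloor m/2\rfloor}$ optimum loadings.

Table 2. Channels with many ties. Here $z=e^{\mathrm j\theta}$ and $\varphi=n\theta$

| Condition | $G$ | $\delta_i(k)$ | Tied values of $\varphi$ | $m$ |
|---|---|---|---|---|
| $4n$ divides $N$ | $(3+\cos\varphi+\sin\varphi)/2$ | $2^{k-1}$ | $0,\ \pm\frac\pi2,\ \pi$ | $4n$ |
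| $N=qn$, $q\ge5$ odd | $1+\dfrac{\cos\varphi+\cos(\pi/q)}{\cos(2\pi/q)+\cos(\pi/q)}$ | $2^{k-1}$ | $\pm\frac{2\pi}q,\ \pm\frac{(q-1)\pi}q$ | $4n$ |
| $8n$ divides $N$ | $2+\sqrt2\cos\varphi$ | $k$ | $\pm\frac\pi4,\ \pm\frac\pi2,\ \pm\frac{3\pi}4$ | $6n$ |
| $12n$ divides $N$ | $3+2\cos\varphi$ | $k$ | $0,\ \pm\frac\pi3,\ \pm\frac\pi2,\ \pm\frac{2\pi}3,\ \pi$ | $8n$ |
| $6n$ divides $N$ | $3+2\cos\varphi$ | $2^{k-1}$ | $\pm\frac\pi3,\ \pm\frac{2\pi}3,\ \pi$ | $5n$ |

Thus five of the six entries of Table 1 are attained, under the divisibility conditions of Table 2. In particular, suppose that $N$ and $n$ are powers of two, $n\le N/4$ and all $u_i\ge5$. Then the largest possible number of optimum loadings under the exponential law is exactly $\binom{4n}{2n}$.

The remaining entry is not settled here. For the exponential law with unrestricted $N$, we show only that the best constant lies between 5 and 6.

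**Remark 2:** The analytical solution in [1, Theorem 3] selects the subcarriers with the smallest fractional parts $\rho_i$ of $\log_2C_i$, where in our normalization $C_i=1/G(\omega_i)$. We have $\rho_i=\rho$ exactly when $2^\rho G(\omega_i)\in2^{\mathbb Z}$. Hence no value occurs more than $M$ times among the $\rho_i$.

**Remark 3:** If the channel and the noise have rational spectra, $G$ in (2) may be taken as the gain-to-noise ratio. When this is a rational function of degree $d\ge1$, Theorem 1c gives $m\le6d$ in both models, for every $N$.

**Remark 4:** These statements concern exact ties. They have no counterpart for near ties, since on an almost flat channel all $N$ subcarriers almost tie.

### b) The solutions for all channels

Suppose that the receiver computes an optimum loading and must report it exactly. Let $K$ be the number of loadings that are optimum for some $B$ and some frequency-selective channel of order at most $n$. The shortest fixed-length message has $\lceil\log_2K\rceil$ bits.

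**Theorem 4:** Assume the exponential law, $N\ge12n$, and limits $2\le u_i\le b_{\max}$ that do not depend on the channel. Let $\kappa=\lfloor N/6\rfloor$. Then

$$\kappa\binom{\kappa}{2n}\le K\le\binom N{2n+1}(b_{\max}+2)^{2n+1}\,2^M. \tag{6}$$

Consequently, with an absolute implied constant,

$$\log_2K=(2n+1)\log_2(N/n)+O(n\log b_{\max}). \tag{7}$$

The upper bound corresponds to a simple message. It names $2n+1$ subcarriers and gives each a level in $\{0,1,2,4,\dots,2^{b_{\max}}\}$. The transmitter interpolates a trigonometric polynomial through these levels and reads the loading from (4), with this polynomial in place of $\mu G$. At most $M$ further bits resolve the ties.

The interpolated polynomial is chosen to pass through tie levels, even if the true channel has no ties. This is why a worst-case bound on exact ties is needed.

### c) Comparison with the existing results

a) In [1], the formula $\binom ml$ comes with no restriction on $m$. Counting the roots at each level gives $m\le2nb_{\max}$ for the exponential law, and gives no bound independent of $N$ when the tables differ between subcarriers. The bounds in Theorem 3 do not grow with $N$, $B$ or $b_{\max}$.

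b) Under the exponential law, ties are points $(\omega,2^k)$ on the curve $y=\mu^*G(x)$ that lie in a multiplicative group of rank one. The uniform Mordell–Lang bounds for tori [9, 10] bound their number by a polynomial in $n$ of high degree. Theorem 2 is linear in $n$. Theorem 1 allows all rational values, which lie in no group of finite rank.

c) In [8], points are counted whose two coordinates are both roots of unity. Lemma 2 and the conjugation used for Theorem 1b follow that line of argument. In the case left open by Lemma 2, the substitutions $z\mapsto-z$ and $z\mapsto\pm z^2$ of [8] would give $2n+4n+4n=10n$. Lemma 3 gives the exact constant 8. The constant 4 in Theorem 2b needs a further step, reduction modulo a prime chosen from the tied levels themselves.

d) Earlier extensions of Niven's theorem treat rational combinations of a few cosines [11] or powers of one trigonometric function [12]. Theorem 1 allows any degree and arbitrary complex coefficients.

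e) In [13], the receiver feeds back either quantized gains or the rate vector. Listing the rates takes about $N\log_2(b_{\max}+1)$ bits, and listing the places where they change takes $O(nb_{\max}\log N)$ bits. Theorem 4 removes the factor $b_{\max}$ from the $\log N$ term and shows that the resulting coefficient is optimal. Describing a cell of a hyperplane arrangement by a few tight constraints is a standard idea, used for example in sample compression [14]. The new ingredients are the bound on the remaining ambiguity and the matching lower bound.

## 5. NUMERICAL EXAMPLES

Take the last row of Table 2 with $n=1$ and $N=6$. The gains are $(4,2,1,2,4,5)$. The nine marginal powers below 1 give the loading $(2,1,0,1,2,3)$, and the next bit on each of the first five subcarriers costs exactly 1. For $B=11$ there are therefore $\binom52=10$ optimum loadings, each with power $5.9$. By Theorem 3, a frequency-selective channel of order one has at most $\binom42=6$ under the exponential law whenever $N$ is a power of two, however large.

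Next take the exponential law with $N=4096$, $n=32$ and $u_i=b_{\max}=15$. Counting roots level by level allows 960 ties, whereas the true maximum is 128. Listing the rates takes 16384 bits. By (6), fewer than 880 bits suffice and more than 300 are necessary.

## 6. CONCLUSION

In this paper the ambiguity of optimum integer bit loading on a frequency-selective channel was bounded by its order $n$ alone. For the exponential law, at most $4n$ subcarriers tie when $N$ is odd or a power of two. For rational tables, at most $8n$ tie for every $N$. Both bounds are attained by two-path channels. The tie bound also gave the leading term of the cost of exact feedback under the exponential law. Whether $6n$ can be replaced by $5n$ for that law and all $N$ remains open.

## APPENDIX A

**Proofs of Lemmas and Theorems**

Three standard facts are used below.

- Over any field, a nonzero Laurent polynomial of degree at most $n$ has at most $2n$ nonzero roots, counted with multiplicity.
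- By Lagrange interpolation of $z^nR$, a Laurent polynomial $R$ of degree at most $n$ is determined by its values at $2n+1$ nonzero points. Its coefficients lie in the field generated by these points and values.
- By the Fejér–Riesz theorem [15], every nonnegative trigonometric polynomial of degree at most $n$ has the form (1).

### Proof of Lemma 1

A loading chooses an initial segment from each subcarrier's list of marginal powers, and its power is the sum of the $B$ chosen numbers. Among all choices of $B$ marginal powers, the sum is least exactly when no unchosen number is smaller than a chosen one. Every choice with this property consists of initial segments, because the lists are strictly increasing. These choices are therefore exactly the optimum loadings.

Such a choice contains all marginal powers below $\mu^*$ and any $l$ of the $m$ that equal $\mu^*$. This gives the count.

The same property says that some $\mu>0$ lies weakly between the chosen and the unchosen numbers, which is (4). For a subcarrier with zero gain, (4) says exactly that $b_i=0$. ∎

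### Proof of Lemma 2

Write rational functions in lowest terms with monic denominator, so that their coefficients are well defined. Choose $\alpha\in\mathbf W$ and $J$ such that $R(\alpha z)$ has coefficients in $\mathbb Q(\zeta_J)$ and the exponent $r$ of 2 in $J$ is as small as possible. Replace $R$ by $R(\alpha z)$. This changes neither the count nor the hypotheses.

If $r\le1$, then $\mathbb Q(\zeta_J)\subset\Omega_0$, which is excluded. Thus $r\ge2$.

For $e\ge2$, the automorphism (5) with $a=1+2^{e-1}$ fixes every $\omega$ with $e(\omega)<e$ and negates every $\omega$ with $e(\omega)=e$. Let $\tau$ be this automorphism for $e=r$. It negates $\zeta_J$ and fixes $\zeta_J^2$, so its fixed field in $\mathbb Q(\zeta_J)$ is $\mathbb Q(\zeta_{J/2})$.

Suppose that $R(\omega)\in\mathbb Q\cup\{\infty\}$. This value is fixed by every automorphism. If $e(\omega)>r$, apply the automorphism for $e=e(\omega)$, which fixes the coefficients of $R$. Otherwise apply $\tau$. We obtain

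$$R(\omega)=\begin{cases}R(-\omega)&\text{if }e(\omega)>r,\\ R^\tau(-\omega)&\text{if }e(\omega)=r,\\ R^\tau(\omega)&\text{if }e(\omega)<r.\end{cases} \tag{A1}$$

None of these three equations holds identically.

1) The first is excluded by hypothesis.

2) If $R^\tau(-z)\equiv R(z)$, then $S(z)=R(\zeta_Jz)$ satisfies $S^\tau(z)=R^\tau(-\zeta_Jz)=S(z)$. Thus $S$ has coefficients in $\mathbb Q(\zeta_{J/2})$, contrary to the minimality of $r$.

3) If $R^\tau\equiv R$, then $R$ itself has coefficients in $\mathbb Q(\zeta_{J/2})$, with the same contradiction.

After cross-multiplication, each equation in (A1) is a nontrivial polynomial equation of degree at most $2d$. In the Laurent case, each has at most $2n$ nonzero solutions. Adding the three counts proves the lemma. ∎

### Proof of Lemma 3

Group the members $\eta\xi$ of $\mathbf Z(f)$ by their odd-order part $\eta$. Let $d_\eta$ be the multiplicity of $\tilde\eta$ as a root of $f$. The reductions $\tilde\eta$ are distinct and nonzero, so

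$$\sum_\eta d_\eta\le D. \tag{A2}$$

Let $\eta\xi\in\mathbf Z(f)$ be a zero of $F$, and let $\xi$ have order $2^e$. Since $\tilde\xi=1$, we have $d_\eta\ge1$.

If $e\ge1$, apply the automorphisms (5), which fix the coefficients of $F$. They show that all $2^{e-1}$ distinct numbers $\eta\xi^a$, $a$ odd, are zeros of $F$. The monic polynomial with these zeros divides $F$ in $\mathcal O[z,z^{-1}]$, and it reduces to $(z-\tilde\eta)^{2^{e-1}}$. Hence $d_\eta\ge2^{e-1}$.

In all cases $2^e\le2d_\eta$. Let $e$ be the largest exponent occurring in the group of $\eta$. Then this group lies in $\eta\mathbf W_{2^e}$ and has at most $2d_\eta$ members. Summing and using (A2) gives the result. ∎

### Proof of Theorem 1

In each part, $\mathbf T$ denotes the set to be counted.

**a)** We use induction on $n$. If $R(z)=S(z^2)$, then $S$ is nonconstant of degree at most $\lfloor n/2\rfloor$. Each root of unity has two square roots, so $|\mathbf T|\le2\cdot8\lfloor n/2\rfloor\le8n$. We may therefore assume $R(-z)\not\equiv R(z)$, which always holds for $n=1$.

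We may also assume $|\mathbf T|>2n$, so that the coefficients of $R$ lie in $\Omega$. By Lemma 2, either $|\mathbf T|\le6n$ or, after a rotation, the coefficients lie in $\Omega_0$. Consider the second case with $p=2$.

Fix $\omega_0\in\mathbf T$. Let $w$ be the least valuation of a coefficient of $R-R(\omega_0)$. It is an integer, so

$$F=2^{-w}\big(R-R(\omega_0)\big) \tag{A3}$$

has coefficients in $\mathcal O\cap\Omega_0$ and rational values on $\mathbf T$. We have $\tilde F\ne0$ by the choice of $w$. We also have $\tilde F-1\ne0$, because $\tilde F(\tilde\omega_0)=0$.

For $\omega\in\mathbf T$, the number $c=F(\omega)$ is rational and lies in $\mathcal O$. Hence $\tilde c\in\{0,1\}$. Since $\omega$ is a zero of $F-c$,

$$\mathbf T\subset\mathbf Z(\tilde F)\cup\mathbf Z(\tilde F-1).$$

Lemma 3 with $D=2n$ gives $|\mathbf T|\le8n$.

**b)** We may assume $|\mathbf T|>2n$, so that $R$ has coefficients in $\mathbb Q(\zeta_N)$. Let $\tau$ be the automorphism $\zeta_N\mapsto\zeta_N^p$. Every $\omega\in\mathbf T$ is a zero of $R^\tau(z^p)-R(z)$. If $R$ has exact degree $n'\ge1$, this difference has exact degree $pn'$. It is therefore nonzero and has at most $2pn$ nonzero roots.

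**c)** We may assume $|\mathbf T|>2d$. Write $R=X/Y$ in lowest terms. For each $\omega\in\mathbf T$ there is a nonzero rational pair $(a_\omega,c_\omega)$ with

$$a_\omega X(\omega)+c_\omega Y(\omega)=0. \tag{A4}$$

Regard $2d+1$ of these equations as linear conditions on a pair of polynomials of degree at most $d$. There are $2d+2$ unknowns, so there is a nonzero solution $(X',Y')$ over $\Omega$. The polynomial $XY'-X'Y$ has degree at most $2d$ and $2d+1$ zeros, so it vanishes. Thus $R$ is defined over $\Omega$.

As in part a), induction on $d$ disposes of the case $R(z)=S(z^2)$. By Lemma 2 and a rotation, we may then assume that $X$ and $Y$ have coefficients in $\Omega_0$.

Take $p=2$ and let $A=\mathbb Q\cap\mathcal O$, a principal ideal domain. Let $\Lambda$ be the $A$-module of pairs $(a,c)\in\mathbb Q^2$ for which $aX+cY$ has coefficients in $\mathcal O$. Since $X$ and $Y$ are linearly independent, $a$ and $c$ are fixed linear combinations of two coefficients of $aX+cY$. Hence $2^wA^2\subset\Lambda\subset2^{-w}A^2$ for large $w$, and $\Lambda$ is free of rank two.

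Let $X_1,Y_1$ be the polynomials corresponding to a basis of $\Lambda$. None of $X_1$, $Y_1$ and $X_1+Y_1$ reduces to zero. Otherwise, since valuations on $\Omega_0$ are integers, half of it would also have coefficients in $\mathcal O$, contrary to the choice of a basis.

By (A4), each $\omega\in\mathbf T$ is a zero of $aX_1+cY_1$ for some coprime integers $a,c$. The reduction of this polynomial is $\tilde X_1$, $\tilde Y_1$ or $\tilde X_1+\tilde Y_1$. Three applications of Lemma 3 with $D=d$ give $|\mathbf T|\le6d$. ∎

### Proof of Theorem 2

Again let $\mathbf T$ be the set to be counted. We may assume $|\mathbf T|>2n$, so that $R$ has coefficients in $\Omega$.

**a)** As in Theorem 1a, induction disposes of the case $R(z)=S(z^2)$. Lemma 2 then gives the bound unless, after a rotation, $R$ has coefficients in $\Omega_0$.

In that case take $p=2$ and set $F=2^{-w}R$, where the integer $w$ is the least valuation of a coefficient of $R$. Then $\tilde F\ne0$. For $\omega\in\mathbf T$, the value $F(\omega)$ lies in $\mathcal O$, so it equals $2^k$ with $k\ge0$.

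At most $2n$ points have $k=0$, because $F$ is not constant. A point with $k\ge1$ is a zero of $F-2^k$, whose reduction is $\tilde F$. By Lemma 3 there are at most $4n$ such points in all. Hence $|\mathbf T|\le6n$.

**b)** Since $|\mathbf T|>2n$, $R$ takes at least two values on $\mathbf T$. Divide $R$ by the smallest of them. The values are now $2^{k(\omega)}$, where the $k(\omega)$ are nonnegative integers, one of them is zero, and not all are zero.

Let $g$ be the greatest common divisor of the $k(\omega)$, and let $p$ be a prime factor of $2^g+1$. Then

$$R(\omega)\equiv(-1)^{k(\omega)/g}\pmod p,\qquad\omega\in\mathbf T. \tag{A5}$$

Both signs occur, since one $k(\omega)$ is zero and at least one $k(\omega)/g$ is odd. The prime $p$ is odd, so the two signs are different modulo $p$. It does not divide $N$, so the points of $\mathbf T$ have distinct reductions.

Suppose that $R$ has a coefficient of negative valuation. Divide $R$ by a coefficient of least valuation. The reduction of the quotient is nonzero and vanishes at $\tilde\omega$ for all $\omega\in\mathbf T$, which contradicts $|\mathbf T|>2n$. Thus $R$ has coefficients in $\mathcal O$.

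Since both signs occur in (A5), neither $\tilde R-1$ nor $\tilde R+1$ is zero. Each $\tilde\omega$ is a root of one of them, so $|\mathbf T|\le4n$. ∎

### Proof of Theorem 3

The Laurent polynomial $R=\mu^*G$ is nonconstant. At each tied subcarrier, $R(\omega_i)=\delta_i(k)$ for some $k$.

For a rational table, apply Theorem 1b with $p=2$ if $N$ is odd, Theorem 1b with $p=3$ if $N$ is a power of two, and Theorem 1a otherwise. For the exponential law, the odd case is the same, and the other two cases follow from Theorem 2. Thus $m\le M$, and Lemma 1 gives $\binom ml\le\binom M{M/2}$ solutions.

Each $G$ in Table 2 is a positive trigonometric polynomial of degree one in $\varphi$. In the second row the denominator exceeds 1, which gives $0<G<3$. By the Fejér–Riesz theorem in the variable $z^n$, each $G$ comes from a channel $h_0+h_nz^{-n}$.

The listed values of $\varphi$ are exactly those at which $G$ equals some $\delta_i(k)$, and only $k\le5$ occurs. Under the stated condition, each is a multiple of $2\pi n/N$. The map $\omega\mapsto\omega^n$ from $\mathbf W_N$ onto $\mathbf W_{N/n}$ is $n$-to-one, so each listed value belongs to $n$ subcarriers.

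Hence exactly $m$ marginal powers equal 1, with $m$ as in the table. Let $B$ be the number of marginal powers below 1 plus $\lfloor m/2\rfloor$. Then $\mu^*=1$, and Lemma 1 gives the stated count. ∎

### Proof of Theorem 4

*Upper bound.* Let $V$ be the real vector space of Laurent polynomials of degree at most $n$ that are real on the unit circle. It has dimension $2n+1$, and its members are determined by their values on $\mathbf W_N$. For a loading $\mathbf b$ counted by $K$, define the polyhedron

$$Q_{\mathbf b}=\{R\in V:\ \delta_i(b_i)\le R(\omega_i)\le\delta_i(b_i+1)\text{ for all }i\}. \tag{A6}$$

By Lemma 1 it contains a nonconstant point $\mu G$. Let $\mathbf L=\{0,1,2,4,\dots,2^{b_{\max}}\}$, a set of $b_{\max}+2$ levels. We claim that $Q_{\mathbf b}$ contains a nonconstant $R$ whose values at $2n+1$ subcarriers lie in $\mathbf L$.

All members of $Q_{\mathbf b}$ are nonnegative on $\mathbf W_N$, so $Q_{\mathbf b}$ contains no line and has a vertex $R_0$. At a vertex, $2n+1$ linearly independent constraints are tight, and these belong to distinct subcarriers. This proves the claim if $R_0$ is nonconstant.

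If $R_0$ is constant, its value is at most $2^{b_{\max}-1}$. Add the constraints $R(\omega_i)\le2^{b_{\max}}$ to (A6). The result is a bounded polytope. It contains nonconstant points, namely those near $R_0$ on the open segment from $R_0$ to $\mu G$. A bounded polytope is the convex hull of its vertices, so one of its vertices is nonconstant. This vertex proves the claim.

There are at most $\binom N{2n+1}(b_{\max}+2)^{2n+1}$ polynomials $R$ of this kind. Given $R$, the inequalities (A6) determine $b_i$ unless $R(\omega_i)\in2^{\mathbb Z}$, and in that case they leave at most two values. By Theorems 1b and 2, which do not require $R$ to be nonnegative, this happens on at most $M$ subcarriers. Each $R$ therefore accounts for at most $2^M$ loadings.

*Lower bound.* Call the odd multiples of $\pi/N$ *midpoints*. Exactly one lies between any two adjacent subcarrier angles. Each of the intervals $(0,\pi/3]$ and $(2\pi/3,\pi]$ contains at least $\kappa$ midpoints. Choose a midpoint $\theta_0$ in the first interval and midpoints $\theta_1<\dots<\theta_{2n}$ in the second. Define

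$$S(\theta)=\prod_{t=1}^{2n}\sin\frac{\theta_t-\theta}2,\qquad G(e^{\mathrm j\theta})=1+\frac{S(\theta)}{S(\theta_0)}. \tag{A7}$$

The function $S$ is a real trigonometric polynomial of degree $n$. On $[0,2\pi)$ it changes sign exactly at $\theta_1,\dots,\theta_{2n}$, and it is positive outside $[\theta_1,\theta_{2n}]$.

Inside this interval every factor has absolute value below $1/2$, whereas at $\theta_0$ every factor exceeds $1/2$. Hence $G>0$ on the unit circle, and $G$ comes from a frequency-selective channel of order at most $n$.

Let $b_i$ be the number of $k\in\{1,\dots,u_i\}$ with $2^{k-1}\le G(\omega_i)$. Then (4) holds with $\mu=1$, so $\mathbf b$ is counted by $K$.

We have $b_i=0$ exactly where $S<0$, so $\mathbf b$ determines $\theta_1,\dots,\theta_{2n}$. On $[0,2\pi/3]$ every factor of $S$ is positive and strictly decreasing. Since $u_i\ge2$, a subcarrier in this range has $b_i\ge2$ exactly when its angle is below $\theta_0$. Thus $\mathbf b$ also determines $\theta_0$. Different choices therefore give different loadings, which proves the lower bound in (6).

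Finally, $N\ge12n$ gives $\kappa\ge2n$ and $\kappa\ge N/12$. Using $(x/y)^y\le\binom xy\le(ex/y)^y$ and $M\le6n$ in (6), we obtain

$$\Big(\frac N{24n}\Big)^{2n+1}\le K\le\Big(\frac{eN(b_{\max}+2)}{2n}\Big)^{2n+1}2^{6n}.$$

Taking logarithms gives (7). ∎
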